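\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand\pma{\textsc{pma}\xspace}
\newcommand\swapandmove{\texttt{Swap and Move}\xspace}
\newcommand\mirror{\texttt{Random Mirror}\xspace}
\newcommand\Z{\mathbb{Z}}

\title{Inserting a Periodic Message on a Shared Link\\ by Moving Few Others}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Cloud-RAN, antennas exchange periodic messages with a data center through a shared link.
Buffering is avoided by giving each message, of size $\tau$, an offset in the period $P$ so that
no two messages collide in either direction. When an antenna joins a running network, every offset
may be blocked, and some scheduled messages must be moved. We ask how many, when both the current
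schedule and the new message are arbitrary.

For every message size, we prove that at load at most $(1-\varepsilon)\tau/(2\tau-1)$ a number of
moves depending only on $\varepsilon$ is enough, provided $P/\tau$ is large. This covers every
fixed load below $1/2$. We do not know whether this load is optimal for $\tau\ge2$. For messages of
size one, a fixed load $\lambda<1$ and large periods, we prove that $6\lambda/(1-\lambda)$ moves
are enough, and that the order $1/(1-\lambda)$ is optimal. We also schedule any $P-1$ messages of
size one in expected time $O(P^{3/2})$, which gives a subquadratic algorithm for Marshall Hall's
theorem on abelian groups.
\end{abstract}

\section{Introduction}

In a Cloud Radio Access Network (C-RAN), the signals of many antennas are processed in a remote data
center. Each antenna sends one message per period and gets an answer after a fixed delay. All this
traffic crosses one full-duplex link, and the latency budget leaves little room for queues. Guiraud
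and Strozecki~\cite{GS} study the resulting problem, \emph{Periodic Message Assignment} or \pma:
choose the sending times so that there is no collision on the way out nor on the way back. They look
for the largest load of the link at which a solution always exists.

A network is seldom scheduled only once. Antennas are added and removed, and changing the sending
time of an active antenna disturbs its service. We therefore address the following question:
\emph{how many scheduled messages must be moved to make room for a new one?} We make no hypothesis
on the current schedule, which may result from any sequence of arrivals and departures.

The question is suggested by the algorithm \swapandmove of~\cite{GS}, for messages of size one. It
admits a message by moving at most two others, but only after a sequence of swaps which may
reorganize the whole schedule. We show that \textbf{a bounded number of moves is enough in total},
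at loads well above those treated in~\cite{GS} and for every message size.

\paragraph*{Related Works}

The model comes from Barth, Guiraud and Strozecki~\cite{BGS}. In~\cite{GS}, assignments are built
from scratch up to load $2/5$ for arbitrary $\tau$, $4/9$ for $\tau=2$, and $(\sqrt5-1)/2$ for
$\tau=1$, the last one in cubic time. Adapting \swapandmove to larger messages is left there as a
direction of research. An arbitrary assignment is shown to accept a new message, with no move, below
load $\tau/(4\tau-2)$.

For $\tau=1$, existence is settled by a theorem of M.~Hall~\cite{Hall}: in an abelian group of order
$P$, any $P$ elements of sum zero are the differences of two enumerations of the group. Hence any
$P-1$ messages can be scheduled.\footnote{In particular, the instance without solution with $8$
messages and $P=10$ reported in~\cite{GS} cannot have messages of size one.} Hall's proof inserts a
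message by a chain of exchanges which may move all the others. It gives a quadratic algorithm, and we
know of no faster one in the literature. Combined with the doubling reduction of~\cite{GS}, it gives
existence up to load about $1/2$ for all $\tau$. For prime $P$, the polynomial argument of Karasev
and Petrov~\cite{KP} can be adapted to give existence below load $\tau/(2\tau-1)$. None of these
results bounds the distance to a given assignment by a constant.

Counting rearrangements is classical for switching networks~\cite{Paull}. It has also been done for
jobs with time windows~\cite{BFFFG,LGL}. There a job uses one interval of time, while a message uses
two intervals at a prescribed distance.

We borrow several ideas. Sec.~\ref{sec:large} uses the peeling argument of Hurkens and Schrijver for
set packing~\cite{HS}, a spectral form of the weak regularity lemma of Frieze and Kannan~\cite{FK},
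and random matchings with a hard-core distribution, as in Kahn~\cite{Kahn}. The basic move of
Sec.~\ref{sec:small} is Hall's chain of exchanges, which we read as a reflection, like the cluster
moves of Dress and Krauth~\cite{DK}. Bounding the average length of augmenting paths is in the spirit
of Goel, Kapralov and Khanna~\cite{GKK}.

\paragraph*{Contributions}

Our first contribution holds for all message sizes. If the load is at most
$(1-\varepsilon)\tau/(2\tau-1)$ and $P/\tau$ is large enough, any assignment accepts any new message
after at most $k(\varepsilon)$ moves (Th.~\ref{th:large}). Hence a local search never gets stuck at
such a load. The limit $\tau/(2\tau-1)$ is $1$ for $\tau=1$, is $2/3$ for $\tau=2$, and always exceeds
$1/2$.

Our second contribution is the order of the number of moves for $\tau=1$. At load at most
$\lambda<1$ and for large periods, $6\lambda/(1-\lambda)$ moves are enough (Th.~\ref{th:tight}). When
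$\lambda/(1-\lambda)$ is an even integer, that many moves may be needed (Th.~\ref{th:lower}).

Our third contribution is the analysis of \mirror, which is Hall's procedure with random choices. For
$\tau=1$, its expected time is $O(P)$ at any fixed load below one, and $O(P^{3/2})$ for up to $P-1$
messages (Th.~\ref{th:mirror}). Table~\ref{tab} gathers the bounds.

\begin{table}[h]
\centering
\caption{Number of moves to insert one message in an arbitrary assignment of $n$ messages.}
\label{tab}
\medskip
\begin{tabular}{|l|l|l|l|}
\hline
Size & Hypothesis & Moves & Reference\\
\hline
any & load $<\tau/(4\tau-2)$ & $0$ & \cite{GS}\\
any & load $\le(1-\varepsilon)\tau/(2\tau-1)$, $P/\tau$ large & $\le k(\varepsilon)$ & Th.~\ref{th:large}\\
$1$ & $n\le P-2$ & $\le n$ & \cite{Hall}\\
$1$ & $n\le P-2$ & $\le nP/((P-n)(P-n-1))$ & Th.~\ref{th:mirror}\\
$1$ & load $\le\lambda<1$, $P$ large & $\le 6\lambda/(1-\lambda)$ & Th.~\ref{th:tight}\\
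$1$ & load $\lambda=2r/(2r+1)$, worst case & $\ge\lambda/(1-\lambda)$ & Th.~\ref{th:lower}\\
\hline
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper}

Sec.~\ref{sec:model} recalls the model and defines insertions. Sec.~\ref{sec:large} deals with
messages of any size and Sec.~\ref{sec:small} with messages of size one. These two sections are
independent.

\section{Modeling the Insertion of a Message}\label{sec:model}

Times are elements of $\Z_P$, where $P$ is the \textbf{period}. All messages have the same integer
\textbf{size} $\tau$, and message $i$ has a \textbf{delay} $d_i\in\{0,\dots,P-1\}$. The two directions
of the link are two copies of $\Z_P$, the \textbf{first period} and the \textbf{second period}.

A \textbf{placement} of $i$ is the choice of an \textbf{offset} $o\in\Z_P$. It uses the times
$[o,o+\tau)$ in the first period and $[o+d_i,o+d_i+\tau)$ in the second. Two placements
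\textbf{collide} if they use a common time in the same period. An \textbf{assignment} $A$ of a set $S$
of $n$ messages gives an offset $A(i)$ to each $i\in S$, with no collision. The messages of $S$ are
said to be \textbf{scheduled}, and the \textbf{load} of $A$ is $n\tau/P$.

A new message can be \textbf{inserted with $k$ moves} if there is an assignment $A'$ of $S$ and of the
new message such that $A'(i)\ne A(i)$ for at most $k$ messages $i\in S$. All changes take effect
together: we only compare $A$ with $A'$.

A placement \textbf{hits} $j\in S$ if it collides with the placement of $j$ in $A$. We let
$w=2\tau-1$. For a given delay, $j$ is hit by at most $w$ offsets in each period. Hence no move is
needed when $2nw<P$, as observed in~\cite{GS}.

\section{Local Search for Arbitrary Messages}\label{sec:large}

In this section, we fix $0<\varepsilon\le1/2$, a new message, and an assignment $A$ with
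\[P/2\le nw\le(1-\varepsilon)P.\]
We always assume $n$ to be large enough with respect to the constants introduced. None of them
depends on $\tau$.

On average, a placement hits fewer than two messages. We use this fact twice. First, any message can
be \emph{swapped} with many others. Second, there are small groups of placements, called
\emph{boosters}, which hit fewer messages than they place. A booster alone is not an insertion, since
the messages it hits are not those it places. We connect the former to the latter by swaps.

To keep track of collisions, we cut each period into \textbf{blocks}, which are intervals of length
between $\tau$ and $2\tau-1$. The \textbf{support} of a placement is the set of blocks it meets, and
has at most four elements. The support of a scheduled message is that of its placement in $A$. A block
meets at most three scheduled messages. Placements with disjoint supports do not collide.

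\subsection{The Swap Graph}

Let $\alpha=\varepsilon/13$. The constant $\delta>0$ is chosen at the end of the section.

\begin{lemma}\label{lem:swap}
There is a directed graph on the messages, with a placement $p(i,j)$ of $i$ for each arc $i\to j$,
and there are sets of blocks $Q(j)$ for $j\in S$, such that:
\begin{enumerate}
\item Every message, including the new one, has at least $\alpha n$ out-neighbors, all in $S$.
\item The placement $p(i,j)$ hits no message other than $j$. For a fixed $i$, the supports of the
placements $p(i,j)$ are pairwise disjoint, and they avoid $Q(i)$ if $i\in S$.
\item The set $Q(j)$ contains the support of $j$. A block outside $Q(j)$ meets $p(i,j)$ for at most
$\delta n$ messages $i\in S$.
\item Each $Q(j)$ has at most $4+4/\delta$ blocks, and each block is in at most $3+1/\delta$ of these
sets.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i$. Its $P$ placements make at most $2nw$ hits in total, so at least $P-nw\ge\varepsilon P$ of
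them hit at most one message. Among those, choose greedily at least
$\varepsilon P/(6\tau)\ge\varepsilon n/6$ offsets at pairwise distance at least $3\tau$. Their supports
are disjoint, and a message is hit by at most two of them, one in each period. We can thus keep
$\lceil\varepsilon n/12\rceil$ of them so that no message is hit twice. A placement which hits $j$ is
named $p(i,j)$. Those which hit nothing are given distinct unused names $p(i,j)$, with $j\in S$.

Let $Q(j)$ consist of the support of $j$ and of the blocks which meet $p(i,j)$ for more than $\delta n$
messages $i\in S$. This gives item 3. For a fixed $j$ there are at most $n$ such placements, with at
most four blocks each. A fixed block meets at most one placement $p(i,\cdot)$ for each $i\in S$. These
two facts give item 4. Finally, delete the arcs $i\to j$ such that $p(i,j)$ meets $Q(i)$. Each $i$
loses at most $4+4/\delta$ arcs, so items 1 and 2 hold.
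\end{proof}

All delays may be different. The next lemma shows that, as targets of three successive swaps, the
messages still fall into a bounded number of classes. Let
\[\xi=\alpha^3/8,\qquad q=\lceil(5/\xi)^{1/\xi^2}\rceil,\qquad \beta=\alpha^3/(2q),\qquad
\gamma=\alpha^3/4.\]

\begin{lemma}\label{lem:classes}
There are at most $q$ disjoint subsets of $S$, called classes, of size at least $\beta n$, with the
following property. For every message $i$, there is a class $C(i)$ such that, for all $j\in C(i)$,
there are at least $\gamma n^2$ walks $i\to i_1\to i_2\to j$.
\end{lemma}
\begin{proof}
Let $M$ be the adjacency matrix of the graph on $S$. Let $f_i,g_j\in\{0,1\}^S$ indicate the
out-neighbors of $i$ and the in-neighbors of $j$. The number of walks is $W(i,j)=f_i^{T}Mg_j\le n^2$.
The squares of the singular values of $M$ sum to at most $n^2$. Hence these values are at most $n$,
and at most $1/\xi^2$ of them exceed $\xi n$. Let $\pi$ be the orthogonal projection on the span of
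the corresponding right singular vectors.

The vectors $\pi g_j$ lie in a ball of radius $\sqrt n$ and dimension at most $1/\xi^2$. This ball can
be cut into at most $q$ parts of diameter at most $\xi\sqrt n$, which partitions $S$. If $j$ and $j'$
are in the same part, then, as $\|g_j-g_{j'}\|\le\sqrt n$,
\[|W(i,j)-W(i,j')|\le\sqrt n\,\bigl(n\cdot\xi\sqrt n+\xi n\cdot\sqrt n\bigr)=\alpha^3n^2/4.\]
The classes are the parts of size at least $\beta n$. We have $\sum_jW(i,j)\ge\alpha^3n^3$, and the
other parts contribute at most $\alpha^3n^3/2$. Hence some class contains a $j$ with
$W(i,j)\ge\alpha^3n^2/2$, and we take it as $C(i)$.
\end{proof}

\subsection{Boosters}

\begin{definition}
A \textbf{booster} for a class $C$ is a set of pairwise non-colliding placements of distinct messages
of $C$, its \textbf{inputs}, such that the messages they hit, its \textbf{outputs}, are fewer than the
inputs. Its \textbf{zone} is the union of the supports of its placements and of its outputs. We also
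require the zone and the sets $Q(j)$ of the inputs to be pairwise disjoint.
\end{definition}

Let $\eta=\varepsilon/6$ and $K=6^{\lceil1/\eta\rceil}$. We use the theorem of Egorychev and
Falikman~\cite{Ego,Fal} in the following form: a $D$-regular bipartite multigraph with $m$ vertices on
each side has at least $D^m\,m!/m^m\ge(D/3)^m$ perfect matchings.

\begin{lemma}\label{lem:booster}
Let $f$ be a constant. For every class $C$ and every set $F$ of at most $f$ blocks, there is a booster
for $C$ with at most $K$ inputs, such that its zone and the sets $Q(j)$ of its inputs avoid $F$.
\end{lemma}
\begin{proof}
We first fill almost all the link with copies of messages of $C$, ignoring $A$. We then extract the
booster from this packing. In this proof, the constants in $O(\cdot)$ may depend on $\varepsilon$,
$\delta$ and $f$.

\medskip\noindent\emph{Cells.}
Let $\sigma=\tau+\lfloor\eta\tau\rfloor$ and $m=\lfloor P/\sigma\rfloor$, so that $m=\Theta(n)$.
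Discard the $O(1)$ messages $j\in C$ such that $Q(j)$ meets $F$. Write $d_j=\sigma d'_j+r_j$ with
$0\le r_j<\sigma$. By the pigeonhole principle, there are integers $d',r$ and a set $C'$ of
$D=\Theta(n)$ remaining messages with
\[0\le d'_j-d'\le\eta m\quad\text{and}\quad0\le r_j-r\le\sigma-\tau\qquad\text{for all }j\in C'.\]
Given $a\in\Z_P$, define for $0\le t<m$ the \emph{cells} $X_t=a+\sigma t+[0,\sigma)$ in the first
period and $Y_t=X_t+\sigma d'+r$ in the second. For $z\in S$, let $\deg z$ be the number of cells
which $z$ meets. A given cell meets $z$ for $\sigma+\tau-1\le(1+\eta)w$ values of $a$. We can thus fix
$a$ so that
\begin{equation}\label{eq:deg}
\sum_{z\in S}\deg z\le 2m\,\frac{(1+\eta)nw}{P}\le2(1+\eta)(1-6\eta)m\le2(1-5\eta)m.
\end{equation}
In each period, the cells cover all but an interval of length less than $2\tau$. Hence $\deg z\ge2$
for all but at most two messages $z$.

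For $j\in C'$ and $0\le t<m$, join $X_t$ to $Y_{(t+d'_j-d')\bmod m}$ by an edge of \emph{color} $j$.
This defines a $D$-regular bipartite multigraph. The edge \emph{wraps} if $t+d'_j-d'\ge m$. If it does
not wrap, the placement of $j$ at offset $a+\sigma t$ lies inside its two cells.

Let $N(e)$ be the set of scheduled messages which meet a cell of the edge $e$, so that $|N(e)|\le6$.
Let $Z(e)$ be the set of the $O(1)$ blocks met by the cells of $e$ or by the messages of $N(e)$. For a
given block $B$, all edges with $B\in Z(e)$ have an end in a set of $O(1)$ cells. Two edges $e,e'$ are
\emph{neighbors} if $N(e)\cap N(e')\ne\emptyset$.

\medskip\noindent\emph{A random matching.}
Let $\theta=12^{1/\eta}$, and draw a matching $I$ with probability proportional to $(\theta/D)^{|I|}$.
The perfect matchings have total weight at least $(\theta/3)^m$. There are at most $\binom mk D^k$
matchings of size $k$, so those of size at most $(1-\eta)m$ have total weight at most
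$2^m\theta^{(1-\eta)m}$. Thus $|I|>(1-\eta)m$ with probability at least $1-2^{-m}$. Moreover, $k$ given
edges all belong to $I$ with probability at most $(\theta/D)^k$, since removing them is an injection
which divides the weight by this factor.

Consider a sequence $e_1,\dots,e_k$ of distinct edges, with $1\le k\le K$, in which consecutive edges
are neighbors. Let $j_1$ and $j_k$ be the colors of $e_1$ and $e_k$. The sequence is \emph{faulty} if
$Q(j_k)$ meets $Z(e_1)$, or if $k\ge2$ and $Q(j_k)$ meets $Q(j_1)$.

We count faulty sequences with item 4 of Lemma~\ref{lem:swap}. For $k=1$, there are $O(1)$ of each
color, hence $O(D)$ in all. For $k\ge2$, there are $mD$ choices for $e_1$ and $O(D)$ for each of
$e_2,\dots,e_{k-1}$. There are then $O(1)$ choices for $e_k$, since both its color and one of its ends
have $O(1)$ possible values. Hence $I$ contains $O(1+m/D)=O(1)$ faulty sequences in expectation.

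Fix a matching of size more than $(1-\eta)m$ with $O(1)$ faulty sequences. Delete one edge of each of
them, the $O(1)$ edges such that $Z(e)$ meets $F$, and the at most $\eta m$ edges which wrap. We still
call $I$ the result, and $|I|\ge(1-3\eta)m$.

It is now enough to find $J\subseteq I$, connected for the neighbor relation, with $|J|\le K$ and
$|\bigcup_{e\in J}N(e)|<|J|$. Indeed, the placements given by $J$ lie in disjoint cells. The absence of
faulty sequences gives the disjointness required of a booster. It also shows that the colors are
distinct, as the sets $Q(j)$ are not empty.

\medskip\noindent\emph{Peeling.}
Let $I_0=I$ and $T_0=\emptyset$. At round $s\ge1$, let $E_s$ be the set of edges $e\in I_{s-1}$ with
$|N(e)\setminus T_{s-1}|\le1$. We \emph{stop} if this difference is empty for an edge of $E_s$, or if
it is the same message for two edges of $E_s$. Otherwise, each $e\in E_s$ becomes the \emph{owner} of
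the message in $N(e)\setminus T_{s-1}$. We add these messages to $T_{s-1}$ to get $T_s$, and we let
$I_s=I_{s-1}\setminus E_s$.

Suppose we stop at round $s\le\lceil1/\eta\rceil$. Start $J$ with the one or two edges which made us
stop. Whenever $e\in J$ and $z\in N(e)\cap T_{s-1}$, add the owner of $z$ to $J$. This owner is $e$
itself or comes from an earlier round than $e$, so $|J|\le2(1+6+\dots+6^{s-1})\le K$. The set $J$ is
connected. Its owners are in bijection with the messages of $T_{s-1}$ it meets, and the starting edges
outnumber the other messages it meets by one. Hence $J$ is as required.

Otherwise, some round $s\le\lceil1/\eta\rceil$ has $|E_s|\le\eta m$. Each edge of
$I_{s-1}\setminus E_s$ meets at least two messages outside $T_{s-1}$. As $I$ is a matching, a message
$z$ meets at most $\deg z$ of its edges. Using $|T_{s-1}|=|I|-|I_{s-1}|$, we obtain
\[\sum_{z\in S}\deg z\ge2\bigl(|I_{s-1}|-\eta m\bigr)+2\bigl(|T_{s-1}|-2\bigr)\ge2(1-4\eta)m-4,\]
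which contradicts~\eqref{eq:deg}.
\end{proof}

\subsection{Connecting the Boosters}

\begin{theorem}\label{th:large}
For every $0<\varepsilon\le1/2$, there are integers $k=2^{O(\varepsilon^{-7})}$ and $m_0$ with the
following property. Let $\tau\ge1$ and $P\ge m_0\tau$. In any assignment of load at most
$(1-\varepsilon)\tau/(2\tau-1)$, any new message can be inserted with $k$ moves.
\end{theorem}
\begin{proof}
The hypothesis on the load reads $nw\le(1-\varepsilon)P$. If $nw<P/2$, no move is needed. Otherwise
$n\ge m_0/4$ is large, and the previous lemmas apply. Let $\ell=q^3K^3$, which does not depend on
$\delta$.

\medskip\noindent\emph{Choosing the boosters.}
The \emph{signature} of a booster is its number of inputs together with, for each class $C'$, its
number of outputs $i$ such that $C(i)=C'$. There are at most $(K+1)^{q+1}$ signatures. For each class,
build $q^2K^2(K+1)^{q+1}$ boosters with Lemma~\ref{lem:booster}. Each time, $F$ consists of the zones
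and the sets $Q(j)$ of the inputs of all boosters built so far, so its size is bounded by a constant.
All these zones and sets are then pairwise disjoint. In particular, all inputs and outputs are distinct
messages.

Each class $C$ has $q^2K^2$ boosters with the same signature. Say that they have $a_C$ inputs, and
$b_{CC'}$ outputs $i$ with $C(i)=C'$. Since $\sum_{C'}b_{CC'}/a_C\le1-1/K$, the system
\[y_{C'}=qK+\sum_C y_C\,b_{CC'}/a_C\]
has a nonnegative solution, given by a geometric series, with $\sum_Cy_C\le q^2K^2$. We keep
$x_C=\lceil y_C/a_C\rceil$ of these boosters for each class $C$, and forget all the others. They have
at most $\ell$ inputs in total. For every class $C'$,
\[1+\sum_Cx_Cb_{CC'}\le1+(y_{C'}-qK)+q(K-1)\le y_{C'}\le x_{C'}a_{C'}.\]
Hence we can give to each output $i$, and to the new message $i$, its own input $j\in C(i)$. We call
$(i,j)$ a \emph{request}.

\medskip\noindent\emph{Choosing the swaps.}
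For each request $(i,j)$, draw independently and uniformly one of the at least $\gamma n^2$ walks
$i\to i_1\to i_2\to j$. Its support is the union of the supports of $p(i,i_1)$, $p(i_1,i_2)$,
$p(i_2,j)$, $i_1$ and $i_2$. It has at most $20$ blocks.

Let $B\notin Q(j)$ be a block. By Lemma~\ref{lem:swap}, it meets $p(i,i_1)$ for at most $n$ walks,
$p(i_1,i_2)$ for at most $n$ walks, and $p(i_2,j)$ for at most $\delta n^2$ walks. It meets $i_1$ or
$i_2$ for at most $6n$ walks. Thus
\begin{equation}\label{eq:block}
\Pr[B\text{ is in the support of the walk}]\le2\delta/\gamma\qquad\text{for all }B\notin Q(j).
\end{equation}
We exclude the following events. The constants in $O(\cdot)$ are now absolute.
\begin{itemize}
\item Two of $i_1,i_2,j$ are equal. This holds for at most $3n$ walks.
\item Two placements of the same walk share a block. For $p(i,i_1)$ and $p(i_1,i_2)$, there are at most
four values of $i_2$ for each $i_1$. For $p(i,i_1)$ and $p(i_2,j)$, there are at most four values of
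$i_1$ for each $i_2$. For $p(i_1,i_2)$ and $p(i_2,j)$, there are at most $4\delta n$ values of $i_1$ for
each $i_2$, because $p(i_2,j)$ avoids $Q(i_2)$. The probability is $O(\delta/\gamma)$.
\item The support of the walk meets the zone of a booster, or the support of an input other than $j$.
These are $O(\ell)$ blocks, all outside $Q(j)$. By~\eqref{eq:block}, the probability is
$O(\ell\delta/\gamma)$.
\item The supports of the walks of two requests $(i,j)$ and $(i',j')$ meet. Every block is outside
$Q(j)$ or outside $Q(j')$. By independence and~\eqref{eq:block}, the probability is at most
$2\cdot20\cdot2\delta/\gamma$.
\end{itemize}
The total probability is $O(\ell^2\delta/\gamma)$. We choose $\delta$, as a function of $\varepsilon$
only, to make it less than one, and we fix walks for which none of these events occurs.

\medskip\noindent\emph{The new assignment.}
For each request, we give to $i$, $i_1$ and $i_2$ the placements $p(i,i_1)$, $p(i_1,i_2)$ and
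$p(i_2,j)$, and to $j$ its placement in its booster. All other messages stay where they are, including
the inputs which are in no request. No message gets two placements, and no two new placements collide.
A placement $p(\cdot,z)$ can only hit $z$, which has a new placement. A placement of a booster only hits
outputs, and they all have new placements. We thus have an assignment, obtained with at most
$k=4\ell=2^{O(\varepsilon^{-7})}$ moves.
\end{proof}

For fixed $\varepsilon$, such an insertion can be found in polynomial time. We may assume $m_0>4k$, so
that some message is not moved whenever moves are needed. As in the compactification of~\cite{BGS,GS},
shift together the new and the moved messages towards smaller offsets, until one of them starts just
after a fixed message in one of the periods. Fix it and repeat. Each offset is then determined by a
message and a period, so only $n^{O(k)}$ candidates must be tried. The constants $k$ and $m_0$ given by
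the proof are far too large for this search to be practical.

\section{Messages of Size One}\label{sec:small}

We now let $\tau=1$. The times of the two periods are called \textbf{first slots} and \textbf{second
slots}. A pair $(x,y)$ of a first and a second slot is an \textbf{edge} of delay $y-x$, and an assignment
is a matching made of such edges. Let $U$ and $V$ be the sets of free first and second slots. They both
have size $h=P-n\ge1$.

\subsection{Mirror Paths}

Let $c\in\Z_P$, and join each first slot $x$ to the second slot $c-x$. The union of this perfect matching
with $A$ consists of cycles and of $h$ disjoint paths from $U$ to $V$, the \textbf{mirror paths} of $c$.
Such a path is a sequence of slots
\[x_0,\;y_1,x_1,\;\dots,\;y_k,x_k,\;y_{k+1}\]
where $x_0\in U$, $y_{k+1}\in V$, each $(x_j,y_j)$ is a scheduled message, and $x_j+y_{j+1}=c$. Its
\textbf{length} is $k\ge0$. To \textbf{reflect} the path is to move each message $(x_j,y_j)$ to
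\[(x_{j-1},y_{j+1})=(c-y_j,\,c-x_j),\]
which has the same delay. The result is an assignment in which $y_1$ and $x_k$ are free. Nothing changes
outside the slots of the path.

For $u\in U$ and a second slot $t$, let $\Pi(u,t)$ be the mirror path of $u+t$ which starts at $u$.
Reflecting it frees $t$. For $v\in V$ and a first slot $s$, let $\Pi'(v,s)$ be the mirror path of $v+s$
which ends at $v$. Reflecting it frees $s$.

\begin{lemma}\label{lem:mirror}
Let $(u,t)$ be uniform in $U\times\Z_P$. The expected length of $\Pi(u,t)$ is at most $n/h$, and any
given slot is on $\Pi(u,t)$ with probability at most $1/h$. The same holds for $\Pi'(v,s)$ when $(v,s)$
is uniform in $V\times\Z_P$.
\end{lemma}
\begin{proof}
Given $c=u+t$, the slot $u$ is uniform in $U$. Hence $\Pi(u,t)$ is uniform among $h$ disjoint paths of
total length at most $n$. The other case is symmetric.
\end{proof}

Let \mirror be the following algorithm. To insert a message of delay $d$, draw uniformly two distinct
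slots $u_0,u\in U$, reflect $\Pi(u,u_0+d)$, and give the offset $u_0$ to the new message. This is correct,
because $u$ is the only free first slot of the path, so that $u_0$ stays free.

\begin{theorem}\label{th:mirror}
Let $\tau=1$. In any assignment with $h\ge2$, \mirror inserts any message with at most $nP/(h(h-1))$
moves in expectation. Starting from the empty assignment, it schedules any $n\le P-1$ messages in
expected time
\[O\Bigl(P+\min\Bigl\{\frac{n^2}{P-n},\;P^{3/2}\Bigr\}\Bigr).\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:mirror}, the lengths of the $hP$ paths $\Pi(u,t)$ sum to at most $nP$. The algorithm
draws uniformly one of $h(h-1)$ distinct pairs $(u,t)$, which proves the first claim.

We store the content of each slot in an array, and $U$ in an indexed list. After an initialization in
time $O(P)$, an insertion along a path of length $k$ takes time $O(k+1)$. The expected total length is at
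most
\[\sum_{s=0}^{n-1}\frac{nP}{(P-s)(P-s-1)}=nP\Bigl(\frac1{P-n}-\frac1P\Bigr)=\frac{n^2}{P-n}.\]
For the first $P-\lceil\sqrt P\rceil$ insertions, this is at most $P^{3/2}$. There are at most $\sqrt P$
other insertions, each along a path of length at most $P$.
\end{proof}

If there are $P$ delays of sum zero, the two slots left by the first $P-1$ messages fit the last one. The
proof uses only the group law of $\Z_P$. Hence the enumerations in Hall's theorem are found in expected
time $O(P^{3/2})$ in any abelian group of order $P$ whose operations take constant time.

\subsection{The Optimal Number of Moves}

At load $\lambda$, Th.~\ref{th:mirror} gives about $\lambda/(1-\lambda)^2$ moves. The square appears
because the slot $u_0+d$ is not uniform. It is cheaper to draw a uniform offset $s$ and to free both $s$
and $s+d$, each with its own path. However, the two paths are correlated and may cross. We show that
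crossings matter only for a bounded number of delays, and that for those delays the paths can be pulled
apart by translations.

Fix $\lambda<1$ and an assignment of load at most $\lambda$. Let
\[\rho=\frac{\lambda}{1-\lambda},\qquad L=\lfloor2\rho\rfloor,\qquad p=1-\frac{2\rho}{L+1}>0.\]
A \textbf{pair} for the delay $e$ consists of the paths $\Pi(u,s+e)$ and $\Pi'(v,s)$, for some
$(s,u,v)\in\Z_P\times U\times V$. It is \textbf{short} if its total length is at most $L$. Draw $(s,u,v)$
uniformly. Since $n/h\le\rho$, Lemma~\ref{lem:mirror} and Markov's inequality give, for every $e$ and every
set of slots $F$,
\begin{equation}\label{eq:pair}
\Pr[\text{the pair is short}]\ge p,\qquad\Pr[\text{the pair meets }F]\le2|F|/h.
\end{equation}

\begin{definition}
A delay $e$ is \textbf{easy} if, with probability at least $p/2$, the pair for $e$ is short and its two
paths have no common slot. Otherwise it is \textbf{hard}. A message is easy or hard according to its delay.
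\end{definition}

\begin{lemma}\label{lem:easy}
There are at most $(4L+4)/(p(1-\lambda))$ hard delays. If $|F|<ph/4$, a message of easy delay can be
inserted with $L$ moves, by reflecting two paths which avoid $F$ and using two slots of these paths.
\end{lemma}
\begin{proof}
Draw $e$ uniformly as well. The two paths are then independent. A path of length at most $L$ has at most
$2L+2$ slots. By Lemma~\ref{lem:mirror}, the pair is short with intersecting paths with probability at most
$(2L+2)/h$. For a hard delay, this probability exceeds $p/2$. Hence there are at most $(4L+4)P/(ph)$ hard
delays, and $h\ge(1-\lambda)P$.

For an easy delay $e$, \eqref{eq:pair} gives a short pair of disjoint paths avoiding $F$. Reflecting both
frees $s$ and $s+e$.
\end{proof}

\begin{theorem}\label{th:tight}
For every $\lambda<1$, there is a $P_0$ with the following property. Let $\tau=1$ and $P\ge P_0$. In any
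assignment of load at most $\lambda$, any new message can be inserted with
$3\lfloor2\lambda/(1-\lambda)\rfloor$ moves.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:easy}, we may assume that the new delay $d$ is hard. We describe a change of assignment
by \emph{new} edges, to be added, and \emph{old} edges, to be removed. New edges are directed from their
first slot to their second slot, and old edges in the other direction.

\medskip\noindent\emph{Patterns.}
A \emph{pattern} is a simple directed path or cycle with at most $2L+1$ edges, all of hard delay. Its edges
are alternately new and old. An end of a path is \emph{exposed} if it belongs to a new edge, and each exposed
end carries a mark, ``free'' or ``easy''. A pattern \emph{fits} if its old edges are scheduled messages, and
if each exposed end is free or used by an easy message, according to its mark.

A pattern which fits is \emph{rare} if its translate by $g$ fits for at most $(2L+2)(4L+2)$ values of
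$g\in\Z_P$. By Lemma~\ref{lem:easy}, the number of patterns up to translation is bounded by a function of
$\lambda$. So is the size of the set $F_0$ of all slots of rare patterns. By~\eqref{eq:pair}, for $P$ large,
there is a short pair $\Pi(u,s+d)$, $\Pi'(v,s)$ which avoids $F_0$. Its two paths may intersect.

\medskip\noindent\emph{From the pair to patterns.}
Write $\Pi(u,s+d)=x_0,y_1,x_1,\dots$, where $x_0=u$ and $y_1=s+d$. Let $k\ge0$ be the largest integer such
that its first $k$ messages are hard. The slot $y_{k+1}$, which we call the \emph{cut slot} of the path, is
free or used by an easy message. For $1\le j\le k$, take $(x_j,y_j)$ as an old edge and $(x_{j-1},y_{j+1})$
as a new edge. Do the same for $\Pi'(v,s)$, read from $v$; its cut slot is a first slot. Finally, add the new
edge $(s,s+d)$. Edges are counted with multiplicity.

In the resulting directed multigraph, the multiset of delays of the new edges is that of the old edges with
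$d$ added. Let $b\le2$ be the number of cut slots which are not free. Since the pair is short, there are at
most $L-b$ old edges.

The new edges of the first path, together with the second end of $(s,s+d)$, use the slots
$x_0,\dots,x_{k-1}$ and $y_1,\dots,y_{k+1}$. Its old edges use $x_1,\dots,x_k$ and $y_1,\dots,y_k$. The second
path is symmetric. Hence a slot is in more new edges than old edges only if it is $u$, $v$ or a cut slot. At
a cut slot which is not free, the excess is at most one.

Decompose the multigraph into simple directed cycles and paths, as one does for a flow. The paths go from the
slots whose out-degree exceeds their in-degree to those whose in-degree exceeds their out-degree, and their
number at a slot is the difference of the degrees. An exposed end is thus a slot with more new than old edges.
It is free or used by an easy message, and we mark it accordingly. We have obtained patterns which fit, with
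at most $b$ marks ``easy'' in total. None of them is rare, since their slots avoid $F_0$.

\medskip\noindent\emph{Separating the patterns.}
A pattern has at most $2L+2$ slots, and their numbers of slots sum to at most $4L+2$. We replace them one by
one by translates which fit and have no slot in common with the previous translates. This is possible, as at
most $(2L+2)(4L+2)$ translations are excluded at each step.

Remove the messages which are old edges of these translates, and the at most $b$ easy messages on their exposed
ends. The new edges are pairwise disjoint, and all their slots are now free. Translations preserve delays, so
the new edges can be given to the removed hard messages and to the new message.

It remains to put back at most two easy messages. We apply Lemma~\ref{lem:easy} to each of them, in the original
assignment $A$. The set $F$ consists of the slots of the translates, the slots of the removed easy messages and,
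for the second one, the slots of the paths used for the first. Its size is bounded, hence less than $ph/4$.
Outside $F$, the current assignment agrees with $A$, so the reflections are valid. The number of moves is at most
$(L-b)+b+2L=3L$.
\end{proof}

Two different delays are enough to show that this order cannot be improved.

\begin{theorem}\label{th:lower}
Let $r\ge1$, $h\ge2$, $P=(2r+1)h$ and $\tau=1$. There is an assignment of load $\lambda=2r/(2r+1)$ in which the
insertion of a message of delay $0$ requires at least $2r=\lambda/(1-\lambda)$ moves.
\end{theorem}
\begin{proof}
Modulo $2r+1$, put messages of delay $1$ at the offsets $0,\dots,r-1$ and messages of delay $0$ at the offsets
$r+1,\dots,2r$. This is an assignment of $2rh$ messages. We call \emph{low} the $h$ intervals of offsets congruent
to $[0,r-1]$, and \emph{high} the $h$ intervals congruent to $[r,2r]$.

Consider an assignment after the insertion, and let $O$ be the set of offsets of its messages of delay $1$. If
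$o\in O$ and $o+1\notin O$, then the first slot $o+1$ is free: a message of delay $0$ at this offset would collide
in the second period. There are $h-1$ free first slots, so $O$ has at most $h-1$ maximal intervals. Therefore $O$
contains a high interval or misses a low interval.

If $O$ contains a high interval, then $r+1$ messages have moved into it and $r$ have moved out. Otherwise $O$ misses
a low interval, so at least $r$ messages of delay $1$ have moved to high intervals. In each high interval, choose an
offset $o^*\notin O$. In this interval, a message of delay $1$ at $o<o^*$ hits the message of delay $0$ which was at
$o+1$. One at $o>o^*$ hits the message which was at $o$. These messages are distinct, so at least $r$ messages of
delay $0$ have moved as well.
\end{proof}

\section{Conclusion}

We have proved that a bufferless schedule can be repaired locally. For large $P/\tau$ and a load bounded away from
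$\tau/(2\tau-1)$ from below, any assignment accepts any new message after a bounded number of moves. For messages of
size one and large periods, the worst case at load at most $\lambda$ lies between $2\lfloor\rho/2\rfloor$ and
$3\lfloor2\rho\rfloor$, where $\rho=\lambda/(1-\lambda)$.

The first limitation is that we do not know the largest load with this property when $\tau\ge2$. Our method stops at
$\tau/(2\tau-1)$. At this load, put a message of delay $0$ at every multiple of $2\tau-1$: each placement of a new
message of delay close to $P/2$ hits two messages, so no swap is possible. Other moves, such as shifting a message
slightly, may go further.

The second limitation is that Th.~\ref{th:tight} needs a period which is large with respect to $1/(1-\lambda)$. It
would be interesting to prove that $O(P/h)$ moves are enough for every number $h\ge2$ of free slots. If they could be
found in time proportional to their number, Hall's theorem would have an $O(P\log P)$ algorithm.

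\end{document}
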